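# Adaptive Minimax Denoising of Signals with Rational Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the denoising of a signal of length $n$ that solves an unknown linear difference equation of order $s$. The existing theory of adaptive filters treats homogeneous equations in white noise. Here the equation is driven by an arbitrary known input, and the noise is stationary Gaussian with an arbitrary known nonsingular covariance. We prove that the minimax squared risk, in the norm that whitens the noise, is of order $s\log(en/s)$ for every input and every covariance. A convex quadratic program attains this risk for all $s$ at once. No assumption is made on stability, separation of roots, excitation or amplitude. The same theorem gives this rate for weighted regression of a rational function of degree $s$ on arbitrary distinct nodes of a line or a circle, and for denoising the moments of an $s$-atomic measure in any system of orthonormal polynomials on the real line. In each case the error is measured on the observed coordinates. The program is set up by a deterministic procedure whose number of steps is polynomial in $n$ and in the logarithm of a conditioning parameter. This parameter does not enter the risk.

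## 1 Introduction

We are interested in recovering a signal $x\in\mathbb C^n$, $n\ge4$, from the observation
$$y=x+\sigma\zeta. \tag{1}$$
The level $\sigma$ is known, and $\zeta$ is a centered Gaussian vector whose covariance in $\mathbb R^{2n}$ is at most the identity. We call $\zeta$ *white* if its covariance equals the identity. Throughout, $C,c,C_1,C_2$ are positive absolute constants.

Nemirovski [Nem91] discovered that a solution of a homogeneous linear difference equation of order $s$ can be denoised by convex programming without knowing the equation. Such a signal is reproduced by a convolution filter of small norm, and one can fit a filter of similar quality to the data [JN09, HJNO15]. For sums of $s$ harmonics, the least-squares filters of Ostrovskii, Harchaoui, Juditsky and Nemirovski [OHJN18] have squared error $O(\sigma^2(s^3\log n+s^2\log^2n))$. Those authors ask whether the rate for $s$-sparse vectors can be reached, as it can for well-separated frequencies [TBR15]. The best published bound we know for a tractable estimator is $O(\sigma^2s\log(en)\log^2(es)\log(en/s))$, due to Ostrovskii [Ost24].

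All these results need the signal to lie in or near a small shift-invariant subspace. This fails as soon as the equation has a right-hand side:
$$\sum_{k=0}^sp_kx_{t-k}=\sum_{k=0}^sg_ku_{t-k},\qquad s\le t<n. \tag{2}$$
Here the deterministic input $u$ is known, whereas $p\neq0$, $g$ and the initial conditions are not. This is the *output-error model* of system identification. Its frequency-domain counterpart is the fitting of a rational function to noisy values. Both are classical nonconvex problems, usually treated by iterative heuristics [SK63, GS99, NST18].

The statistical guarantees that we know for tractable methods restrict the design or the system. For equispaced frequency samples, atomic norm regularization has squared $H_2$-error of order $n^{-1/2}$, with a constant depending on the stability radius and the size of the system [SBTR12]. That paper lists fast rates and other designs as open problems. The works [OO19, SBR19, SOF22, BLMY23] estimate the system itself, and use random inputs to do so. Online methods allow arbitrary bounded inputs, but the regret bounds of [MH25], for example, grow polynomially in $n$ and restrict the poles.

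The following definition covers all these models.

**Definition 1.1 (Rational signals).** Let $A$ be a unitary $n\times n$ matrix with distinct eigenvalues, and let $U\subseteq\mathbb C^n$ be a subspace of dimension at most $q$, where $q\ge1$. For $1\le s\le n$, a signal $x$ is *$s$-rational* if some nonzero polynomial $p$ of degree at most $s$ satisfies
$$p(A)x\in U+AU+\dots+A^sU. \tag{3}$$
The set of such signals is denoted by $\mathcal X_s=\mathcal X_s(A,U)$. The *design* $(A,U)$ is known.

For (2), one takes for $A$ the cyclic shift and for $U$ the span of $u$ and the first coordinate vector. Coloured noise and irregular nodes lead to other matrices $A$. Every combination of $s$ eigenvectors of $A$ lies in $\mathcal X_s$, so in white noise the minimax risk is at least of order $\sigma^2s\log(en/s)$. This raises a question:

*Is a rational signal as easy to denoise as a sparse vector, by a tractable estimator and for every design?*

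To see the difficulty, apply to (2) a filter of width $m$ that reproduces the homogeneous solutions. It reproduces $x$ only modulo moving averages of $u$ and boundary terms, which span a known subspace of dimension $O(m)$. The resulting risk bound is $\sigma^2(sn/m+m)$, at best of order $\sigma^2\sqrt{sn}$. One would like to denoise the remaining subspace with a shorter filter, and to iterate. However, this subspace may be concentrated in a narrow frequency band, which a short filter cannot resolve. Rational filters can resolve it, but their denominators change the very subspaces to which they must be adapted.

**Contributions.** We answer the question positively when $q$ is bounded. For every design we construct a quadratic program whose output satisfies, for all $x\in\mathbb C^n$,
$$\mathbb E\|\hat x-x\|_2^2\le C\min_{1\le s\le n}\Big\{\operatorname{dist}^2(x,\mathcal X_s)+\sigma^2qs\log(en/s)\Big\}.$$
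The constant is the same for all designs. We deduce the minimax rates for (2) in stationary noise, for rational regression, and for noisy moments. The special case of zero input and white noise answers the question of [OHJN18] and removes the extra logarithms from [Ost24].

There are two main new steps.

- We choose the denominators at all scales together, by increasing one determinantal potential. This resolves the circularity described above.
- We require the filters at successive scales to be ordered. The logarithmic price of locating the poles is then paid once, instead of once per scale.

Several ingredients come from earlier work. The least-squares fit of a filter, and the treatment of the cross term by projection onto a fixed small subspace, are from [OHJN18]. At a single scale, our oracle is a weighted version of the Christoffel-function filter of [Ost24]. Balancing one kernel against one fixed measure is the transform of Forster and Barthe [For02, Bar98]. The counting of trees is familiar from model-based sparse recovery [BCDH10]. The reductions of (2) to (3) are classical [PSV97, Gra93].

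**Organization of further sections.** Section 2 presents the estimator, its oracle inequalities and their consequences. Section 3 gives the deterministic results behind them. Proofs are in the appendices.

### 1.1 Notation

We write $\psi(s)=s\log(en/s)$. The inner product is $\langle a,b\rangle=a^Hb$, and $\operatorname{dist}$ is the Euclidean distance. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. All projectors are orthogonal.

The unit circle is $\mathbb T$. An integral with no measure indicated is taken against normalized arc length, and we identify a density with its measure. We put $\mathcal P_d=\operatorname{span}\{1,\dots,z^d\}$ and $\mathcal T_d=\operatorname{span}\{z^{-d},\dots,z^d\}$.

We work in an orthonormal eigenbasis of $A$. The eigenvalues $z_1,\dots,z_n$, called *nodes*, are listed counterclockwise, and $\delta=\min\{1,\min_{i\ne k}|z_i-z_k|\}$. A function $f$ on $\mathbb T$ acts on $\mathbb C^n$ as the diagonal matrix with entries $f(z_i)$. For a space of functions $\mathcal F$ and a set of vectors $V$, we write $\mathcal FV$ for the span of all products $fv$. Thus (3) reads $px\in\mathcal P_sU$. Finally,
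$$\operatorname{TV}(f)=|f(z_1)|+\sum_{i<n}|f(z_{i+1})-f(z_i)|+|f(z_n)|.$$

## 2 Main results

**Preliminaries.** We may assume that $U$ contains the all-ones vector. Adding it enlarges $\mathcal X_s$ and at most doubles $q$.

Let $J=\lfloor\log_2n\rfloor$. For $1\le l\le J$, take an invertible matrix $B_l$ of size $2^l$, and define on $\mathbb T$
$$f_l(z)=B_l[1;z;\dots;z^{2^l-1}],\qquad K_l=\|f_l\|_2^2,\qquad v_l=f_l/\|f_l\|_2.$$
The *kernel* $K_l$ is a positive element of $\mathcal T_{2^l-1}$. Filters at scale $j$ will be taken from
$$\mathcal R_j=\mathcal T_{d_j}/D_j,\qquad D_j=K_1\cdots K_j,\qquad d_j=\sum_{l\le j}(2^l-1)<2^{j+1}.$$
These spaces increase with $j$, contain the constants, and are closed under conjugation.

Put $G_0=U$ and $G_j=\mathcal R_jG_{j-1}$. Explicitly,
$$G_j=\mathcal T_{r_j}U/E_j,\qquad E_j=D_1\cdots D_j,\qquad r_j=d_1+\dots+d_j. \tag{4}$$
The nodes are distinct and $U$ contains the all-ones vector, so
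$$2^j\le\min(n,2^{j+1}-1)\le\dim G_j\le q2^{j+3}. \tag{5}$$
In particular, $G_J=\mathbb C^n$. Let $\Pi_j$ be the projector onto $G_j$, with $\Pi_{J+1}=I$. For $1\le j<J$, set
$$P_j=\Pi_{j+1}-\Pi_j,\qquad \tilde P_j=\Pi_{j+2}-\Pi_{j-1}.$$
Then $\Pi_1+\sum_jP_j=I$, $P_j\preceq\tilde P_j$, and $\sum_j\tilde P_j\preceq3I$.

Two measures are attached to each scale $m\le J$:
$$\mu_m(\{z_i\})=(\Pi_m)_{ii},\qquad \rho_m=\frac1{D_m}\sum_{k=0}^{d_m}|\pi_k|^2.$$
Here $(\pi_k)$ is an orthonormal basis of $\mathcal P_{d_m}$ for the weight $1/D_m$. The measure $\mu_m$ lives on the nodes, has mass $\dim G_m$, and shows where $G_m$ is concentrated. The density $\rho_m$ has mass $d_m+1$ and shows where functions in $\mathcal R_m$ can oscillate. We combine them into
$$\nu_j=\sum_{m=j}^J4^{j-m}\mu_m,\qquad \omega_j=\sum_{m=j}^J4^{j-m}\Big(\frac{m-j+1}{q}\,\mu_m+\rho_m\Big).$$
The definitions and (5) give
$$\nu_j(\mathbb T)\le q2^{j+4},\qquad \nu_{j+1}\le4\nu_j,\qquad \tfrac1{16}(\tilde P_j)_{ii}\le\nu_j(\{z_i\})\le\tfrac43,\qquad \omega_j(\mathbb T)\le36\cdot2^j. \tag{6}$$

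**Definition 2.1 (Balanced kernels).** The kernels are *balanced* if
$$\int v_lv_l^H\,d\omega_l\preceq72I,\qquad 1\le l\le J. \tag{7}$$

Each measure $\omega_l$ depends on all the kernels. Nevertheless, Proposition 3.1 constructs balanced kernels for every design, without using $y$. In the rest of this section the kernels are balanced.

**Construction of the estimator.** Let $\Phi$ be the set of tuples $\varphi=(\varphi_1,\dots,\varphi_{J-1})$ such that $\varphi_j\in\mathcal R_j$ and
$$1\ge\varphi_1\ge\varphi_2\ge\dots\ge\varphi_{J-1}\ge0\quad\text{at every node}. \tag{8}$$
A tuple defines a linear estimator and a penalty:
$$L_\varphi=\Pi_1+\sum_{j=1}^{J-1}P_j\varphi_j,\qquad \operatorname{pen}(\varphi)=\sum_{j=1}^{J-1}\Big(\int\varphi_j\,d\nu_j+q\operatorname{TV}(\varphi_j)\Big).$$
Our estimate is $\hat x=L_{\hat\varphi}y$, where
$$\hat\varphi\in\operatorname*{Argmin}_{\varphi\in\Phi}\Big\{\|y-L_\varphi y\|_2^2+\lambda\sigma^2\operatorname{pen}(\varphi)\Big\}. \tag{Pen}$$
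The parameter $\lambda$ is an absolute constant, fixed in Appendix A.3. In terms of the values $\varphi_j(z_i)$, this is a convex quadratic program with $O(n\log n)$ variables and linear constraints.

### 2.1 Oracle inequalities for $\ell_2$-loss

We first compare $\hat x$ with an arbitrary feasible linear estimator.

**Theorem 2.1.** *Let $(A,U)$ be as in Definition 1.1. Fix $x\in\mathbb C^n$, $\varphi\in\Phi$, $1\le s\le n$ and $0<\alpha\le1$. With probability at least $1-\alpha$,*
$$\|x-\hat x\|_2\le\|x-L_\varphi y\|_2+C\operatorname{dist}(x,\mathcal X_s)+C\sigma\big(\operatorname{pen}(\varphi)+\psi(s)+\log(1/\alpha)\big)^{1/2}.$$

Section 3 shows that every $s$-rational signal is reproduced by a tuple with penalty at most $Cq\psi(s)$. This leads to the main result.

**Theorem 2.2.** *Let $(A,U)$ be as in Definition 1.1. For every $x\in\mathbb C^n$ and $0<\alpha\le1$, with probability at least $1-\alpha$,*
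$$\|x-\hat x\|_2^2\le C\min_{1\le s\le n}\big\{\operatorname{dist}^2(x,\mathcal X_s)+\sigma^2q\psi(s)\big\}+C\sigma^2\log(1/\alpha). \tag{9}$$
*If $\zeta$ is white, then for every $1\le s\le n$,*
$$c\sigma^2\psi(s)\le\inf_{\tilde x}\sup_{x\in\mathcal X_s}\mathbb E\|x-\tilde x\|_2^2\le\sup_{x\in\mathcal X_s}\mathbb E\|x-\hat x\|_2^2\le Cq\sigma^2\psi(s), \tag{10}$$
*where the infimum is over all estimators.*

**Discussion of the results.** The two sides of (10) match when $q$ is bounded. We do not claim that the dependence on $q$ is optimal. As in [OHJN18], the estimate need not belong to the signal class. It recovers the observed signal rather than the coefficients of the equation, which a general design does not identify.

Some condition on $A$ is to be expected. If $A$ were an arbitrary matrix with distinct eigenvalues, then $\mathcal X_s$ would contain the $s$-sparse combinations of an arbitrary basis. No tractable estimator with rate $\psi(s)$ is known in that generality; see [ZWJ14] for evidence of hardness. Normal matrices whose spectrum lies on no line or circle are not covered here.

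### 2.2 Corollaries for particular designs

In each corollary, the estimator is (Pen) for a suitable design, and it does not depend on $s$.

**Corollary 2.1 (Any input, any stationary noise).** *Let $\Sigma$ be a known positive definite Toeplitz matrix, let $u\in\mathbb C^n$ be known, and let $y=x+\Sigma^{1/2}\zeta$. For every $1\le s\le n$ and every $x$ satisfying an equation (2),*
$$\mathbb E\|\Sigma^{-1/2}(\hat x-x)\|_2^2\le C\psi(s).$$
*If $\zeta$ is white, every estimator has worst-case risk at least $c\psi(s)$ on this class, for each $u$ and $\Sigma$. The design satisfies $1/\delta\le n\sqrt{\operatorname{cond}(\Sigma)}$.*

Since $\zeta$ need not be white, the upper bound only requires a known Toeplitz matrix dominating the noise covariance.

**Corollary 2.2 (Rational regression).** *Let $\xi_1,\dots,\xi_n$ be distinct points of a line or a circle in $\mathbb C$, and let $y_i=r(\xi_i)+\sigma_i\zeta_i$ with known $\sigma_i>0$. For every $1\le s\le n$ and every rational function $r$ of degree at most $s$ with no pole at these points,*
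$$\mathbb E\sum_{i=1}^n\sigma_i^{-2}|\hat r_i-r(\xi_i)|^2\le C\psi(s).$$
*If $\zeta$ is white, this is the minimax order for each choice of points and variances.*

**Corollary 2.3 (Moments of an atomic measure).** *Let $h_0,\dots,h_{n-1}$ be the first orthonormal polynomials of a measure on $\mathbb R$ with finite moments and infinite support. In (1), let $x_t=\sum_{k=1}^sc_kh_t(\xi_k)$, where $1\le s\le n$ and $c_k,\xi_k\in\mathbb C$ are unknown. Then $\mathbb E\|\hat x-x\|_2^2\le C\sigma^2\psi(s)$. If $\zeta$ is white, this is the minimax order.*

## 3 Rationality and simplicity

A signal is called simple in [HJNO15, OHJN18] if a filter of small norm nearly reproduces it. We now show that rational signals have the corresponding property with respect to $\Phi$.

### 3.1 Balancing the kernels

Start with $B_l=I$ for all $l$, and repeat the following step while (7) fails.

> Choose $l$ and a unit vector $w$ with $\int|w^Hv_l|^2\,d\omega_l>72$. Replace $B_l$ by $(I-\frac12ww^H)^{1/2}B_l$, and recompute the measures.

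**Proposition 3.1.** *For every design, the procedure stops after at most $4n^2J\log(e/\delta)$ steps.*

A step consists of linear algebra of polynomial size and integration over $\mathbb T$ of rational functions of degree $O(n)$. The estimator is tractable in the sense that it needs polynomially many such operations and one quadratic program. We do not analyze rounding errors.

### 3.2 Reproducing filters

The spaces $G_j$ act as nested time windows: a filter at scale $j$ only connects neighbouring blocks. Moreover, within one block, all filters map a given rational signal into the same small subspace. This property takes the place of shift-invariance.

**Proposition 3.2.** *Let $1\le j<J$.*

*(i) One has $P_jf=P_jf\tilde P_j$ for all $f\in\mathcal R_j$. Every $\varphi\in\Phi$ satisfies $\|L_\varphi\|_{\rm op}\le2$ and $\|L_\varphi\|_F^2\le16(q+\operatorname{pen}(\varphi))$.*

*(ii) If $x^o\in\mathcal X_s$, then $S_j=\{P_jfx^o:f\in\mathcal R_j\}$ has dimension at most $4\min(s,2^j)$.*

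Balancing is used only in the next result.

**Proposition 3.3.** *Let the kernels be balanced, and let $x^o\in\mathcal X_s$. There is $\varphi^o\in\Phi$ with $L_{\varphi^o}x^o=x^o$ and $\operatorname{pen}(\varphi^o)\le Cq\psi(s)$.*

In both propositions, scale $j$ contributes an amount of order $\min(s,2^j)$, and
$$\sum_{j=1}^J\min(s,2^j)\le2s+s\big(1+\log_2(n/s)\big)\le C\psi(s). \tag{11}$$

## A Proof of oracle inequalities

By homogeneity we take $\sigma=1$.

### A.1 Technical tools

For every matrix $R$ with $\|R\|_{\rm op}\le1$,
$$\mathbb E\exp\big(\|R\zeta\|_2^2/4\big)\le\exp\big(\|R\|_F^2\big). \tag{12}$$
For white $\zeta$, the left side is $\prod_k(1-a_k^2/2)^{-1}$, where $a_k$ are the singular values of $R$, and the bound follows. The general case follows by Jensen's inequality, after adding an independent centered Gaussian vector to make $\zeta$ white.

**Lemma A.1.** *Let $w\in\mathbb C^N$ be fixed, and let $g=R\zeta\in\mathbb C^N$ with $\|R\|_{\rm op}\le\sqrt3$. Let $Z$ be the maximum of $|\sum_{i\in T}\bar w_ig_i|$ over unions $T$ of at most $k\ge1$ intervals of $\{1,\dots,N\}$. Then, for $t\ge0$,*
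$$\mathbb Ee^{tZ}\le\exp\big(k+C_1t^2\|w\|_2^2\big).$$

*Proof.* We may assume $\|w\|_2=1$. The real and imaginary parts of the sum are Gaussian processes. Their increments have standard deviation at most $\sqrt3\,d(T,T')$, where $d(T,T')^2=\sum_{i\in T\triangle T'}|w_i|^2$.

Each $T$ is a symmetric difference of at most $2k$ initial segments. Given $0<\epsilon\le1$, group the initial segments by the integer part of $2k\epsilon^{-2}$ times their weight $\sum|w_i|^2$. There are at most $4k/\epsilon^2$ groups. Replacing each segment by a fixed representative of its group moves $T$ by at most $\epsilon$. Hence the covering number is at most $(2e/\epsilon^2)^{2k}$.

Dudley's entropy bound gives $\mathbb EZ\le C\sqrt k$. Since $Z$ is $\sqrt3$-Lipschitz in $\zeta$, Gaussian concentration gives $\mathbb Ee^{tZ}\le\exp(Ct\sqrt k+3t^2/2)$; see [BLM13] for both facts. The claim follows. $\square$

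### A.2 A uniform deviation bound

Fix projectors $P_j'\preceq P_j$. For any tuple satisfying (8), whether or not $\varphi_j\in\mathcal R_j$, put $M_\varphi=\sum_jP_j'\varphi_j\tilde P_j$.

**Lemma A.2.** *Fix $\varepsilon\in\mathbb C^n$ and $\tau\ge0$. With probability at least $1-e^{-\tau}$, all tuples satisfying (8) obey*
$$|\langle\zeta,M_\varphi(\varepsilon+\zeta)\rangle|\le C_2\big(\operatorname{pen}(\varphi)+\|\varepsilon\|_2^2+\tau\big).$$

*Proof.* **Step 1°.** A *chain* is a sequence of sets of nodes $T=(T_1\supseteq\dots\supseteq T_{J-1})$, identified with its tuple of indicators. The sets $T_j(t)=\{\varphi_j>t\}$ form a chain, and
$$\varphi=\int_0^1T(t)\,dt,\qquad \operatorname{pen}(\varphi)=\int_0^1\operatorname{pen}(T(t))\,dt.$$
It therefore suffices to treat chains. If $T_j$ consists of $c_j$ maximal intervals, then $\operatorname{pen}(T)=\sum_j(\nu_j(T_j)+2qc_j)$. The empty chain is trivial, and every other chain has penalty at least $2q$.

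**Step 2°.** At each scale $j$, cut the list of nodes into consecutive *cells*, closing a cell as soon as its $\nu_j$-mass reaches $q$. By (6), every cell has mass at most $3q$. All cells but the last have mass at least $q$. Thus an interval of $\nu_j$-mass $a$ meets at most $a/q+2$ cells of scale $j$. By (6), there are at most 33 cells of scale 1, and each cell of scale $j$ meets at most 14 cells of scale $j+1$.

Let $\mathcal C(T)$ collect, for all $j$, the cells of scale $j$ that meet $T_j$. If $\operatorname{pen}(T)\le qk$, then $|\mathcal C(T)|\le k$ and $\sum_jc_j\le k$.

Since the sets $T_j$ decrease, each cell of $\mathcal C(T)$ at scale $j+1$ meets a cell of $\mathcal C(T)$ at scale $j$. We can therefore encode $\mathcal C(T)$ scale by scale, using 33 bits for the first scale and 14 further bits for each included cell. Chains with $\operatorname{pen}(T)\le qk$ thus give at most $2^{33+14k}$ collections.

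**Step 3°.** Fix an integer $k\ge1$ and one such collection $\mathcal C$. In this step, maxima are over chains with $\operatorname{pen}(T)\le qk$ and $\mathcal C(T)=\mathcal C$. For vectors $a,b$,
$$\langle a,M_Tb\rangle=\sum_j\sum_{z_i\in T_j}\overline{(P_j'a)_i}\,(\tilde P_jb)_i.$$
When the scales are concatenated, this is a sum over at most $k$ intervals. The maps $a\mapsto(P_j'a)_j$ and $b\mapsto(\tilde P_jb)_j$ have norms at most $1$ and $\sqrt3$. By Lemma A.1, the variable $Z_1=\max_T|\langle\zeta,M_T\varepsilon\rangle|$ satisfies
$$\mathbb Ee^{Z_1}\le\exp(k+3C_1\|\varepsilon\|_2^2). \tag{13}$$

Next, let $\eta,\eta'$ be independent copies of $\zeta$, and put $Z_2=\max_T|\langle\eta,M_T\eta'\rangle|$. Let $\bar T_j$ be the union of the cells of $\mathcal C$ at scale $j$, and define $R\eta=(\mathbf 1_{\bar T_j}P_j'\eta)_j$. Then $\|R\|_{\rm op}\le1$, and by (6),
$$\|R\|_F^2\le16\sum_j\nu_j(\bar T_j)\le48qk.$$
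Apply Lemma A.1 conditionally on $\eta$, with $w=R\eta$ and $t=t_0:=1/(2\sqrt{C_1})$. By (12),
$$\mathbb Ee^{t_0Z_2}\le e^{k}\,\mathbb E\exp(\|R\eta\|_2^2/4)\le e^{49qk}.$$

Finally, put $Z_3=\max_T|\langle\zeta,M_T\zeta\rangle-\mathbb E\langle\zeta,M_T\zeta\rangle|$. Represent $\zeta$ and an independent copy $\zeta'$ as $(\eta\pm\eta')/\sqrt2$. Then
$$\langle\zeta,M_T\zeta\rangle-\langle\zeta',M_T\zeta'\rangle=\langle\eta,M_T\eta'\rangle+\langle\eta',M_T\eta\rangle.$$
Jensen's inequality in $\zeta'$, followed by Cauchy–Schwarz, yields
$$\mathbb Ee^{t_0Z_3/2}\le\mathbb Ee^{t_0Z_2}\le e^{49qk}. \tag{14}$$
The mean is controlled by Cauchy–Schwarz and (6):
$$|\mathbb E\langle\zeta,M_T\zeta\rangle|\le2\sum_j\|\mathbf 1_{T_j}P_j'\|_F\|\mathbf 1_{T_j}\tilde P_j\|_F\le32qk. \tag{15}$$

**Step 4°.** By (13), (14) and Markov's inequality, $Z_1+Z_3\le C(qk+\|\varepsilon\|_2^2+\tau)$ outside an event of probability $2e^{-\tau-40k}$. Take a union bound over $k$ and $\mathcal C$, noting that $\sum_{k\ge1}2^{34+14k}e^{-40k}<1$. For a nonempty chain, use $k=\lceil\operatorname{pen}(T)/q\rceil$, so that $qk\le2\operatorname{pen}(T)$, and add (15). $\square$

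### A.3 Proof of Theorem 2.1

Set $\lambda=2C_2$. The set $\mathcal X_s$ is closed, because $p$ in (3) can be normalized to lie in a compact set. Let $x^o$ be a point of $\mathcal X_s$ nearest to $x$, and put $\varepsilon=x-x^o$.

Take the subspaces $S_j$ from Proposition 3.2(ii), and let $P_S$ be the projector onto their orthogonal sum $S$. This subspace is deterministic, and $\dim S\le C\psi(s)$ by (11). Define the projectors $P_j'=(I-P_S)P_j$.

Write $\hat\Delta=\|x-\hat x\|_2$, $\Delta=\|x-L_\varphi y\|_2$ and $h=(L_{\hat\varphi}-L_\varphi)y$. Optimality in (Pen) gives
$$\hat\Delta^2+\lambda\operatorname{pen}(\hat\varphi)\le\Delta^2+\lambda\operatorname{pen}(\varphi)+2\operatorname{Re}\langle\zeta,h\rangle. \tag{16}$$
We split $h$ along $S$ and its complement. With $\kappa=\|P_S\zeta\|_2$, we have $|\langle\zeta,P_Sh\rangle|\le\kappa(\hat\Delta+\Delta)$. By the definition of $S_j$, we have $P_j'fx^o=0$ for every $f\in\mathcal R_j$. Together with Proposition 3.2(i), this gives
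$$(I-P_S)h=\sum_jP_j'(\hat\varphi_j-\varphi_j)(\varepsilon+\zeta)=(M_{\hat\varphi}-M_\varphi)(\varepsilon+\zeta).$$
On the event of Lemma A.2, the term $\operatorname{pen}(\hat\varphi)$ cancels in (16), and
$$(\hat\Delta-\kappa)^2\le(\Delta+\kappa)^2+4C_2\big(\operatorname{pen}(\varphi)+\|\varepsilon\|_2^2+\tau\big).$$
By (12), $\kappa^2\le4(\dim S+\tau)$ with probability at least $1-e^{-\tau}$. Take square roots and set $\tau=\log(2/\alpha)$. $\square$

### A.4 Proof of Theorem 2.2

Let $s$ attain the minimum in (9), and let $x^o,\varepsilon$ be as above. Take $\varphi^o$ from Proposition 3.3. Then
$$x-L_{\varphi^o}y=(I-L_{\varphi^o})\varepsilon-L_{\varphi^o}\zeta.$$
By Proposition 3.2(i), the first term has norm at most $3\|\varepsilon\|_2$. Apply (12) to $L_{\varphi^o}/2$. It shows that the squared norm of the second term is at most $C(q\psi(s)+\log(2/\alpha))$, with probability at least $1-\alpha/2$. Theorem 2.1 at level $\alpha/2$ now gives (9). Integrating the tail gives the upper bound in (10).

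A vector supported on $s$ nodes is annihilated by the polynomial with these roots, so it belongs to $\mathcal X_s$. For $1\le s\le n$, the minimax squared risk for an $s$-sparse mean of $\mathcal N(\theta,I_n)$ is at least $c\psi(s)$ [BM01]. For real $x$ and white $\zeta$, the imaginary part of $y$ is independent noise. The lower bound follows. $\square$

## B Technical proofs

### B.1 Proof of Proposition 3.1

Let the columns of $W_m$ be a fixed basis of $\mathcal T_{r_m}U$, and let $a_m(z)=[1;z;\dots;z^{d_m}]$. Define
$$\Lambda_m=\log\det(W_m^HE_m^{-2}W_m),\qquad \Gamma_m=\log\det\int\frac{a_ma_m^H}{D_m},\qquad \Psi=\sum_{m=1}^J4^{-m}\Big(\frac{\Lambda_m}{2q}+\Gamma_m\Big).$$
A superscript $0$ denotes the initial value, for which $K_l\equiv2^l$. Suppose that $t_l$ steps have been made at scale $l$. We bound $\Psi-\Psi^0$ from both sides.

**1°. Each step increases $\Psi$.** Consider the Gram determinant of a basis of functions in a weighted $L_2$-space, and multiply the weight by a positive function $\chi$. Choose a basis $(g_k)$ that is orthonormal for the old weight and orthogonal for the new one. By Jensen's inequality, the log-determinant changes by
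$$\sum_k\log\int\chi|g_k|^2\ \ge\ \int(\log\chi)\sum_k|g_k|^2,$$
where these two integrals use the old weight. The measure $\sum_k|g_k|^2$ times the old weight equals $\mu_m$ in the case of $\Lambda_m$, by (4). It equals $\rho_m$ in the case of $\Gamma_m$.

A step at scale $l$ multiplies $K_l$ by $1-\frac12|w^Hv_l|^2$. For $m\ge l$, the kernel $K_l$ occurs once in $D_m$ and $m-l+1$ times in $E_m$. Hence $\Psi$ increases by at least
$$-4^{-l}\int\log\big(1-\tfrac12|w^Hv_l|^2\big)\,d\omega_l\ge36\cdot4^{-l}.$$
Therefore
$$\Psi-\Psi^0\ge36\sum_l4^{-l}t_l. \tag{17}$$

**2°. A kernel cannot be small at many points.** Put $b_l=2^l$, and let $V(\xi)=\prod_{k<k'}|\xi_k-\xi_{k'}|$ for a list $\xi$ of points of $\mathbb T$. Since $|\det B_l|^2=2^{-t_l}$, Hadamard's inequality gives $\prod_kK_l(\xi_k)\ge2^{-t_l}V(\xi)^2$ for any $b_l$ points.

Given $N\ge b_l$ points, multiply this inequality over all subsets of size $b_l$. Each point occurs $\binom{N-1}{b_l-1}$ times, and each pair occurs $\binom{N-2}{b_l-2}$ times. Thus
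$$\prod_{k=1}^NK_l(\xi_k)\ge2^{-t_lN/b_l}\,V(\xi)^{2(b_l-1)/(N-1)}. \tag{18}$$

**3°. Upper bound on $\Psi$.** First take $N=\dim G_m$. This number does not depend on the kernels, and $N\ge b_m$ by (5). By the Cauchy–Binet formula, $e^{\Lambda_m}$ is a combination of the products $\prod_kE_m(\xi_k)^{-2}$ over sets of $N$ nodes, with fixed nonnegative coefficients. For these sets, $V(\xi)\ge\delta^{N(N-1)/2}$. So (18) gives
$$\Lambda_m-\Lambda_m^0\le2\dim G_m\sum_{l\le m}(m-l+1)\gamma_l,\qquad \gamma_l:=\frac{t_l\log2}{b_l}+b_l\log(e/\delta).$$
Here we used $\log b_l+(b_l-1)\log(1/\delta)\le b_l\log(e/\delta)$.

Next take $N=d_m+1\ge b_m$. The integral form of the Cauchy–Binet formula reads
$$e^{\Gamma_m}=\frac1{N!}\int_{\mathbb T^N}V(\xi)^2\prod_{k=1}^ND_m(\xi_k)^{-1}.$$
Multiply (18) over $l\le m$. Since $\sum_{l\le m}(b_l-1)=N-1$, the exponents of $V$ add up to exactly 2. The integrand is therefore at most $\prod_{l\le m}2^{t_lN/b_l}$. Also $\Gamma_m^0=-N\sum_{l\le m}\log b_l$. Hence
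$$\Gamma_m-\Gamma_m^0\le(d_m+1)\sum_{l\le m}\gamma_l.$$

Summing over $m$ and using (6), we obtain
$$\Psi-\Psi^0\le\sum_l4^{-l}\omega_l(\mathbb T)\gamma_l\le36\log2\sum_l4^{-l}t_l+36J\log(e/\delta).$$
Comparison with (17) gives $(1-\log2)\sum_l4^{-l}t_l\le J\log(e/\delta)$. Since $4^l\le n^2$, the claim follows. $\square$

### B.2 Proof of Proposition 3.2

(i) Since $fG_{j-1}\subseteq G_j$, we have $P_jf\Pi_{j-1}=0$. The function $\bar f$ maps $G_{j+1}$ into the range of $\Pi_{j+2}$, so $(I-\Pi_{j+2})\bar fP_j=0$. Taking the adjoint proves the identity. The summands of $L_\varphi$ have orthogonal ranges. Hence
$$\|L_\varphi w\|_2^2\le\|w\|_2^2+\sum_j\|\tilde P_jw\|_2^2\le4\|w\|_2^2.$$
For the same reason, $\|L_\varphi\|_F^2=\dim G_1+\sum_{j,i}\varphi_j(z_i)^2(P_j)_{ii}$. Now use (5), (6) and (8).

(ii) We have $\dim S_j\le2d_j+1\le2^{j+2}$. This proves the claim if $2d_j<s$. Otherwise, let $p$ be as in (3) for $x^o$. The subspace $z^{-d_j}p\mathcal P_{2d_j-s}/D_j$ has codimension $s$ in $\mathcal R_j$. It maps $x^o$ into $\mathcal R_jU\subseteq G_j$, on which $P_j$ vanishes. So $\dim S_j\le s$. $\square$

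### B.3 Proof of Proposition 3.3

We need Bernstein's inequality for rational functions [BE96]. We include the classical zero-counting proof, in our notation. Derivatives are taken in $t$, where $z=e^{it}$.

**Lemma B.1.** *If $f\in\mathcal R_j$ is real and $|f|\le1$ on $\mathbb T$, then $|f'|\le\rho_j$.*

*Proof.* Write $d=d_j$. By the Fejér–Riesz theorem, $D_j=|h|^2$, where $h=a\prod_{k=1}^d(1-\bar\beta_kz)$, $a>0$ and $|\beta_k|<1$. Put $\Theta_k=\prod_{i\le k}(z-\beta_i)/(1-\bar\beta_iz)$. The Takenaka–Malmquist functions
$$\Theta_{k-1}\frac{\sqrt{1-|\beta_k|^2}}{1-\bar\beta_kz}\quad(1\le k\le d),\qquad\text{and}\qquad\Theta_d,$$
form an orthonormal basis of $\mathcal P_d/h$ in $L_2(\mathbb T)$. Writing $\Theta_d=e^{i\theta(t)}$, we obtain
$$\rho_j=1+\sum_k\frac{1-|\beta_k|^2}{|z-\beta_k|^2}=1+\theta'.$$
Also $\Theta_d=z^d\bar h^2/D_j\in\mathcal R_j$. Hence $g=\cos(\theta+\vartheta)$ belongs to $\mathcal R_j$ for each real $\vartheta$.

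By scaling we may assume $|f|<1$. Suppose that $f'(t_0)>\theta'(t_0)$; the opposite sign is symmetric. Choose $\vartheta$ so that $g$ equals $f$ at $t_0$ and is increasing there. The circle splits into $2d$ arcs on which $g$ runs between $-1$ and $1$. The difference $g-f$ has a zero inside each arc, and at least three zeros inside the arc containing $t_0$. But a nonzero element of $\mathcal R_j$ has at most $2d$ zeros on $\mathbb T$. This contradiction proves the lemma. $\square$

**1°. One scale.** Let $px^o\in\mathcal P_sU$ with $0\ne p\in\mathcal P_s$, and put $s_l=\min(s,2^l)$. If $2^l\le s$, set $Q_l=I$. Otherwise, the vectors $w$ with $w^Hf_l\in p\mathcal P_{2^l-1-s}$ form a subspace of codimension $s$. Let $Q_l$ be the projector onto its orthogonal complement.

In both cases, the function $\phi_l=v_l^HQ_lv_l$ belongs to $\mathcal T_{2^l-1}/K_l$ and takes values in $[0,1]$. By (7),
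$$\int\phi_l\,d\omega_l\le72\operatorname{rank}Q_l=72s_l. \tag{19}$$
Moreover, $1-\phi_l=\sum_k|ph_k|^2/K_l$ with $h_k\in\mathcal P_{2^l-1-s}$, the sum being empty if $2^l\le s$. Now $h_kpx^o\in\mathcal P_{2^l-1}U$, and $\overline{ph_k}$ is the conjugate of an element of $\mathcal P_{2^l-1}$. Therefore
$$(1-\phi_l)x^o\in\mathcal T_{2^l-1}U/K_l. \tag{20}$$

**2°. Ordering the scales.** Put $\varphi_j^o=\phi_1\cdots\phi_j$ and $\varphi_0^o=\phi_0=1$. Then $\varphi^o\in\Phi$. By (20),
$$(1-\varphi_j^o)x^o=\sum_{l\le j}\varphi_{l-1}^o(1-\phi_l)x^o\in\mathcal R_jU\subseteq G_j.$$
So $P_j\varphi_j^ox^o=P_jx^o$ for each $j$, and $L_{\varphi^o}x^o=x^o$.

**3°. The penalty.** Since $\varphi_j^o\le\phi_j$ and $\nu_j\le q\omega_j$, (19) gives $\int\varphi_j^o\,d\nu_j\le72qs_j$.

Both factors of $\varphi_j^o=\varphi_{j-1}^o\phi_j$ lie in $\mathcal R_j$. By Lemma B.1, $|(\varphi_j^o)'|\le\rho_j(\phi_j+\phi_{j-1})$. Hence
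$$\operatorname{TV}(\varphi_j^o)\le2+2\pi\int\rho_j(\phi_j+\phi_{j-1})\le Cs_j.$$
The last step uses (19), together with $\rho_j\le\omega_j$ and, for $j\ge2$, $\rho_j\le4\omega_{j-1}$. For $j=1$ it also uses $\int\rho_1=2$. Summing over $j$ by (11) completes the proof. $\square$

### B.4 Proofs of Corollaries 2.1–2.3

In each case we embed the signal class into some $\mathcal X_s(A,U)$ with $q\le2$. The upper bound then follows by integrating (9). We also check that the class, or its closure, contains all combinations of $s$ eigenvectors. The lower bound then follows as in Appendix A.4. Passing to the closure is allowed because the risk of any estimator is lower semicontinuous in $x$, by Fatou's lemma.

**Corollary 2.1.** Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the coordinate vectors in the time domain. Since $\Sigma$ is Toeplitz, the map $\mathbf e_t\mapsto\mathbf e_{t-1}$, $1\le t<n$, preserves the inner product $a^H\Sigma b$. Extend it to an isometry of $\mathbb C^n$ for this inner product, and call its matrix $A_0^H$. Then
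$$A_0\Sigma A_0^H=\Sigma,\qquad (A_0w)_t=w_{t-1}\quad(1\le t<n).$$
So $A=\Sigma^{-1/2}A_0\Sigma^{1/2}$ is unitary. An eigenvector of $A_0$ with eigenvalue $z$ is proportional to $(z^{-t})_t$. Thus the eigenvalues are distinct. Every combination of $s$ eigenvectors satisfies (2) with $g=0$.

Under (2), the vector $p(A_0)x-g(A_0)u$ is supported on $\{0,\dots,s-1\}$. Since $A_0\mathbf e_t-\mathbf e_{t+1}\in\mathbb C\mathbf e_0$ for $t<n-1$, this vector lies in $\mathcal P_{s-1}(A_0)\mathbf e_0$. Hence $\Sigma^{-1/2}x\in\mathcal X_s(A,U)$ for $U=\Sigma^{-1/2}\operatorname{span}\{\mathbf e_0,u\}$.

To bound $\delta$, take eigenvectors $a=(z^{-t})_t$ and $a'=(z'^{-t})_t$ with $z\ne z'$. They are orthogonal after whitening, so $\|a\|_2\le\sqrt{\operatorname{cond}(\Sigma)}\,\|a-a'\|_2$. On the other hand, $\|a-a'\|_2\le n|z-z'|\,\|a\|_2$.

**Corollary 2.2.** A Möbius map sends the line or circle into $\mathbb T$ and preserves the degree of $r$. Take the images of the points $\xi_i$ as nodes, and let $U$ be spanned by $(1/\sigma_i)_i$. Then $(r(\xi_i)/\sigma_i)_i\in\mathcal X_s$. A vector of values $(c_i)$ supported on a set $T$ of size $s$ is the limit, as $\epsilon\to0$, of the values of $\sum_{i\in T}c_i\epsilon/(\xi-\xi_i+\epsilon)$.

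**Corollary 2.3.** Let $H$ be the $n\times n$ Jacobi matrix of the polynomials, and put $h(\xi)=(h_t(\xi))_{t<n}$. The three-term recurrence says that $(H-\xi I)h(\xi)\in U:=\mathbb C\mathbf e_{n-1}$. Hence $p(H)x\in\mathcal P_s(H)U$ for $p(\xi)=\prod_k(\xi-\xi_k)$.

The matrix $H$ is real symmetric with distinct eigenvalues, and its eigenvectors have the form $h(\xi)$. Its Cayley transform $A=(H-iI)(H+iI)^{-1}$ is unitary, with distinct eigenvalues and the same eigenvectors. Since $(H+iI)^{-s}\mathcal P_s(H)=\mathcal P_s(A)$, we have $x\in\mathcal X_s(A,U)$. $\square$

## References

[Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

[BCDH10] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 56(4), 2010.

[BE96] P. Borwein and T. Erdélyi. Sharp extensions of Bernstein's inequality to rational spaces. *Mathematika*, 43(2), 1996.

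[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BLMY23] A. Bakshi, A. Liu, A. Moitra, and M. Yau. A new approach to learning linear dynamical systems. arXiv:2301.09519.

[BM01] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3(3), 2001.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65(4), 2002.

[Gra93] W. Gragg. Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle. *J. Comput. Appl. Math.*, 46, 1993.

[GS99] B. Gustavsen and A. Semlyen. Rational approximation of frequency domain responses by vector fitting. *IEEE Trans. Power Delivery*, 14(3), 1999.

[HJNO15] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky. Adaptive recovery of signals by convex optimization. In *COLT*, 2015.

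[JN09] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 27(2), 2009.

[MH25] A. Marsden and E. Hazan. Universal sequence preconditioning. arXiv:2502.06545.

[Nem91] A. Nemirovski. On non-parametric estimation of functions satisfying differential inequalities. 1991.

[NST18] Y. Nakatsukasa, O. Sète, and L. N. Trefethen. The AAA algorithm for rational approximation. *SIAM J. Sci. Comput.*, 40(3), 2018.

[OHJN18] D. Ostrovskii, Z. Harchaoui, A. Juditsky, and A. Nemirovski. Adaptive denoising of signals with shift-invariant structure. arXiv:1806.04028.

[OO19] S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722.

[Ost24] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.

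[PSV97] R. Pintelon, J. Schoukens, and G. Vandersteen. Frequency domain system identification using arbitrary signals. *IEEE Trans. Automat. Control*, 42(12), 1997.

[SBR19] M. Simchowitz, R. Boczar, and B. Recht. Learning linear dynamical systems with semi-parametric least squares. arXiv:1902.00768.

[SBTR12] P. Shah, B. Bhaskar, G. Tang, and B. Recht. Linear system identification via atomic norm regularization. arXiv:1204.0590.

[SK63] C. Sanathanan and J. Koerner. Transfer function synthesis as a ratio of two complex polynomials. *IEEE Trans. Automat. Control*, 8(1), 1963.

[SOF22] Y. Sun, S. Oymak, and M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673.

[TBR15] G. Tang, B. Bhaskar, and B. Recht. Near minimax line spectral estimation. *IEEE Trans. Inform. Theory*, 61(1), 2015.

[ZWJ14] Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
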